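\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}
\def\X{{\bf X}}\def\R{\mathbb R}\def\E{\mathbb E}\def\Prob{\mathbb P}\def\Sy{\mathbb S}
\def\C{{\cal C}}\def\M{{\cal M}}\def\Z{{\sf Z}}\def\Nor{{\sf N}}
\def\sA{\mathscr A}\def\sB{\mathscr B}\def\sN{\mathscr N}
\def\ox{\bar x}\def\oy{\bar y}\def\oS{\bar\Sigma}\def\xk{{\bf x}^k}
\def\la{\langle}\def\ra{\rangle}\def\ve{\varepsilon}
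\def\sub{\partial}\def\rsub{\widehat\partial}\def\dto{\xrightarrow{\mathscr D}}
\DeclareMathOperator{\gph}{gph}\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rge}{rge}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{center}
{\bf CONVERSE CENTRAL LIMIT THEOREMS FOR STOCHASTIC\\ GENERALIZED EQUATIONS AND $\C^2$-PARTIAL SMOOTHNESS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Central limit theorems for the sample average approximation (SAA) of nonsmooth problems rest on strong metric regularity, proto-differentiability, or $\C^2$-partial smoothness. We prove converses for generalized equations that need not be monotone. We assume that slightly tilted equations have locally unique solutions, continuous in the tilt, and that the noise is Lipschitzian and square integrable with nonsingular covariance. If the $\sqrt k$-limit laws of the SAA solutions depend continuously on the tilt, then they are normal and the convergence is locally uniform. For all noise covariances outside a null set determined by the equation, this continuity is equivalent to strong metric regularity together with strict proto-differentiability near the solution. For the same covariances and a prox-regular, subdifferentially continuous regularizer, continuity of the limit laws and constant rank of their covariances together are equivalent to three conditions: $\C^2$-partial smoothness for the given subgradient, the relative interior condition, and second-order nonsingularity. For stochastic programs, the last equivalence needs no exceptional set at a local minimizer or when the limit covariance is Dini continuous. The Dini condition is sharp.\\[1ex]
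{\bf Keywords.} $\C^2$-partial smoothness, strict twice epi-differentiability, strong metric regularity, sample average approximation, asymptotic normality, eikonal equation.\\[1ex]
{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 60F05, 90C15, 90C31\par}

\section{Introduction}

Partial smoothness, introduced by Lewis \cite{Lew}, is a standard explanation of why nonsmooth problems respond smoothly to perturbations. Hang and Sarabi \cite{HS} showed that a prox-regular $\C^2$-partly smooth function is strictly twice epi-differentiable around any relative interior subgradient. Under a second-order nonsingularity condition they deduced that the associated generalized equation has a $\C^1$-smooth solution mapping. From this they obtained asymptotic normality of the stationary points of the sample average approximation (SAA). Their theorem belongs to a line of sufficient conditions that includes proto-differentiability in King and Rockafellar \cite{KR}, Robinson's strong regularity \cite{Rob} in \cite[Section~5.2]{SDR}, and smooth invertibility in Davis, Drusvyatskiy, and Jiang \cite{DDJ}; see also \cite{Bru,DuR}.

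This paper asks whether these conditions are necessary. We consider the stochastic generalized equation
\begin{equation}\label{ge}
v\in G(x):=\psi(x)+F(x),\qquad \psi(x)=\E[\widehat\psi(x;\Z)],
\end{equation}
where $\psi$ is $\C^1$-smooth, $F$ is set-valued, and $v$ is a small tilt. We assume that \eqref{ge} has a locally unique solution $s(v)$, continuous in $v$, and that the noise is Lipschitzian and square integrable with nonsingular covariance. Let $\mu_v$ be a limit law of $\sqrt k(\xk-s(v))$, where $\xk$ solves the SAA equation with $k$ samples. The property we study is continuity of $v\mapsto\mu_v$. One relies on it whenever the limit law of an estimated problem is substituted for that of the true one. We do not assume that $\mu_v$ is normal or that the convergence is uniform in $v$.

We show first that continuity forces the laws to be normal, the convergence to be locally uniform, and $G$ to be strongly metrically regular (Theorem~\ref{rigid}). Next, for all noise covariances outside a null set depending on $G$ and the solution, continuity at, or near, $v=0$ is equivalent to strong metric regularity of $G$ together with strict proto-differentiability of $F$ at, or near, the solution (Theorem~\ref{generic}).

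The main result, Theorem~\ref{main}, concerns $F=\sub\theta$ with $\theta$ prox-regular and subdifferentially continuous. For the same covariances, the laws $\mu_v$ are continuous with covariances of constant rank if and only if the analytical hypotheses of \cite[Theorem~4.4]{HS} hold, partial smoothness being localized at the given subgradient. Thus the active manifold and its $\C^2$-smoothness are recovered from weak limits. For stochastic programs, no covariance has to be excluded at a local minimizer, or when the limit covariance is Dini continuous (Theorem~\ref{programs}). For every concave modulus violating the Dini condition, we construct a saddle point at which the converse fails.

The proofs start from a simple observation. A regular subgradient of a coordinate of $s$ yields a normal law that is stochastically dominated by a marginal of $\mu_v$, and two centered normal laws are ordered only when they are equal. Hence each coordinate of $s$, and its negative, solves an eikonal equation whose right-hand side is the asymptotic variance. Such two-sided solutions are almost affine on small scales. This takes the place of convexity and monotonicity.

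Earlier converses are of two kinds. In dimension one, Smirnov \cite{Smi} found the exact domains of attraction for sample quantiles, and Ferger \cite{Fer} extended his theory to minimizers of convex U-processes. In general dimension, van der Vaart \cite{vdV} and Hirano and Porter \cite{HP} relate differentiability of a parameter to the existence of estimators whose limit law is invariant under local alternatives. Fang and Santos \cite{FS} relate it to consistency of the bootstrap, given directional differentiability. Our hypothesis involves only fixed tilts and presupposes no derivative of $s$. On the deterministic side, the closest work is the constant rank description of partial smoothness by Lewis and Liang \cite{LL}.

Section~\ref{pre} collects the facts that we quote. Section~\ref{laws} derives the eikonal equation and the consequences that hold for every nonsingular noise covariance. Section~\ref{nec} treats proto-differentiability and its strict version. Section~\ref{ps} contains the characterization of partial smoothness and the examples.

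\section{Background from Variational Analysis}\label{pre}

Let $\X$ be a Euclidean space of dimension $n$. We write $\Sy$ for the space of self-adjoint operators on $\X$ and $\Sy_{++}$ for the positive definite ones. Normal laws may be singular, $\zeta$ denotes a standard normal scalar, and $\xi_\Sigma\sim\Nor(0,\Sigma)$. Our terminology follows \cite{RW}. In particular, $\sub$ is the limiting subdifferential, and $p\in\rsub u(v)$ is a regular subgradient if $u(v+h)\ge u(v)+\la p,h\ra+o(\|h\|)$.

A mapping $F:\X\rightrightarrows\X$ is \emph{proto-differentiable} at $\ox$ for $\oy\in F(\ox)$ if the sets $t^{-1}(\gph F-(\ox,\oy))$ converge as $t\searrow0$. Their limit is $\gph DF(\ox,\oy)$. It is \emph{strictly} proto-differentiable there if the sets $t^{-1}(\gph F-(x,y))$ converge as $t\searrow0$ and $(x,y)\to(\ox,\oy)$ in $\gph F$. It is \emph{strongly metrically regular} there if $F^{-1}$ has a Lipschitz continuous single-valued localization around $\oy$ for $\ox$.

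A lower semicontinuous (lsc) function $\theta$ is \emph{subdifferentially continuous} at $\ox$ for $\oy\in\sub\theta(\ox)$ if $\theta(x)\to\theta(\ox)$ as $(x,y)\to(\ox,\oy)$ in $\gph\sub\theta$. Such a function is \emph{prox-regular} there if, for some $r\geq 0$,
\[
\theta(x')\ge\theta(x)+\la y,x'-x\ra-\tfrac r2\|x'-x\|^2
\]
for all $x'$ near $\ox$ and all $(x,y)\in\gph\sub\theta$ near $(\ox,\oy)$. Applying this inequality at two points $(x,y),(x',y')\in\gph\sub\theta$ near $(\ox,\oy)$ gives
\begin{equation}\label{taylor}
|\theta(x')-\theta(x)-\la y,x'-x\ra|\le\|y'-y\|\,\|x'-x\|+\tfrac r2\|x'-x\|^2 .
\end{equation}
\emph{Twice epi-differentiability} at $\ox$ for $\oy$ means that the quotients $w\mapsto2t^{-2}(\theta(x+tw)-\theta(x)-t\la y,w\ra)$ with $(x,y)=(\ox,\oy)$ epi-converge as $t\searrow0$. In the \emph{strict} version, $(x,y)$ also tends to $(\ox,\oy)$ in $\gph\sub\theta$.

\begin{Proposition}\label{facts}
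The following assertions hold.
\begin{enumerate}
\item A continuous function whose regular subgradients are bounded near a point is Lipschitz continuous near that point {\rm\cite[Theorem~9.13]{RW}}.
\item A Lipschitz continuous mapping is proto-differentiable at a point if and only if it is semidifferentiable there. It is strictly proto-differentiable there if and only if it is strictly differentiable there. Both graphical properties are preserved by $\C^1$-diffeomorphisms of the product space; see {\rm\cite[Proposition~9.50]{RW}, \cite{Roc}, \cite[Lemma~2.9]{Gfr}}.
\item Let $\theta$ be prox-regular and subdifferentially continuous at $\ox$ for $\oy$. Then it has both properties at all nearby points of $\gph\sub\theta$ {\rm\cite[Proposition~3.6]{HS}}. It is (strictly) twice epi-differentiable at $\ox$ for $\oy$ if and only if $\sub\theta$ is (strictly) proto-differentiable there {\rm\cite[Theorem~13.40]{RW}, \cite[Corollary~4.3]{PR}}.
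\end{enumerate}
\end{Proposition}

The local solutions of a generalized equation depend only on a piece of $\gph\sub\theta$. We therefore use the version of partial smoothness that is localized at a subgradient.

\begin{Definition}[$\C^2$-partial smoothness, {\cite{DL}, \cite[Definition~5.4]{LL}}]\label{defps}
Let $\M$ be a $\C^2$-smooth manifold around $\ox$. An lsc function $\theta$ is $\C^2$-partly smooth at $\ox$ for $\oy\in\sub\theta(\ox)$ relative to $\M$ if
\begin{enumerate}
\item $\theta$ is prox-regular at $\ox$ for $\oy$;
\item $\theta$ agrees on $\M$, near $\ox$, with a $\C^2$-smooth function $\widehat\theta$;
\item the affine hull of $\rsub\theta(\ox)$ is a translate of the normal space $N_\M(\ox)$;
\item for some neighborhood $W$ of $\oy$, the mapping $x\mapsto W\cap\sub\theta(x)$ is inner semicontinuous at $\ox$ relative to $\M$.
\end{enumerate}
\end{Definition}

\begin{Proposition}[{\cite[Proposition~10.12]{DL}, \cite[Theorem~5.5]{LL}}]\label{graph}
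Let $\theta$ be lsc and subdifferentially continuous at $\ox$ for $\oy$, and let {\rm(a)} and {\rm(b)} of Definition~{\rm\ref{defps}} hold. Then $\theta$ is $\C^2$-partly smooth at $\ox$ for $\oy$ relative to $\M$ with $\oy\in\ri\rsub\theta(\ox)$ if and only if
\begin{equation}\label{conormal}
\gph\sub\theta=\gph(\nabla\widehat\theta+N_\M)\quad\mbox{near }(\ox,\oy).
\end{equation}
\end{Proposition}

The hypotheses of \cite[Theorem~3.10]{HS} imply \eqref{conormal}; see \cite[Proposition~3.7]{HS}.

\section{Limit Laws of Stochastic Generalized Equations}\label{laws}

Fix $\ox$ with $0\in G(\ox)$, where $G=\psi+F$ and $\psi$ is $\C^1$-smooth around $\ox$. Put $\oy:=-\psi(\ox)$ and $t_k:=k^{-1/2}$. Strong metric regularity of $G$ always refers to the pair $(\ox,0)$. The next two assumptions stand throughout this section.

\begin{Assumption}[well-posedness]\label{well}
There are a compact convex neighborhood $U$ of $\ox$ and an open convex neighborhood $V$ of $0$ such that \eqref{ge} has exactly one solution $s(v)$ in $U$ for each $v\in V$. The mapping $s$ is continuous.
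\end{Assumption}

Continuity follows from uniqueness when $\gph F$ is closed. Under Assumption~\ref{well}, strong metric regularity of $G$ means that $s$ is Lipschitz continuous near $0$.

\begin{Assumption}[sampling model]\label{model}
The mapping $\widehat\psi(x;z)$ is measurable in $z$ and Lipschitz continuous in $x\in U$ with modulus $\ell(z)$. Both $\ell(\Z)$ and $\widehat\psi(\ox;\Z)$ are square integrable, and $\E[\widehat\psi(\cdot;\Z)]=\psi$ on $U$. The covariance $\oS$ of $\widehat\psi(\ox;\Z)$ is positive definite.
\end{Assumption}

We call such a pair $(\widehat\psi,\Z)$ a \emph{sampling model} for $G$. Every $\oS\in\Sy_{++}$ occurs, for instance with $\widehat\psi(x;z)=\psi(x)-z$ and $\Z\sim\Nor(0,\oS)$. Some nondegeneracy of the noise is needed for any converse, since without noise the SAA error vanishes whatever $s$ is.

Let $\Sigma(v)$ be the covariance of $\widehat\psi(s(v);\Z)$. It is continuous in $v$, and Lipschitz continuous if $s$ is. Shrinking $V$, we assume that $\Sigma(v)$ is uniformly positive definite and that $s(V)$ lies in an open subset of $U$ on which $\psi$ is $\C^1$-smooth.

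Given independent copies $\Z_i$ of $\Z$, set $\psi_k:=\frac1k\sum_{i=1}^k\widehat\psi(\cdot;\Z_i)$. \emph{SAA solutions for tilts} $v_k$ are $U$-valued random vectors $\xk$ that satisfy
\begin{equation}\label{saa}
v_k\in\psi_k(\xk)+F(\xk)
\end{equation}
with probability tending to one. They need not be unique.

\begin{Lemma}\label{repr}
Let $v_k\to v\in V$. Then SAA solutions for the tilts $v_k$ exist. For any choice of them there are random vectors $\eta_k\dto\xi_{\Sigma(v)}$ such that
\begin{equation}\label{rep}
\xk=s(v_k+t_k\eta_k)\quad\mbox{with probability tending to one.}
\end{equation}
\end{Lemma}

\begin{proof}
By the central limit theorem for Lipschitzian random functions \cite{JM}, the processes $\nu_k:=\sqrt k(\psi-\psi_k)$ converge in distribution in $\C(U,\X)$ to a centered Gaussian process $\nu$. Hence $v_k+t_k\nu_k(U)\subset V$ with probability tending to one. On this event, $x\in U$ solves \eqref{saa} exactly when $x=s(v_k+t_k\nu_k(x))$. Brouwer's theorem provides a solution, and a measurable one can be selected since the equation has Carath\'eodory data \cite[Chapter~14]{RW}. For any choice, continuity of $s$ gives $\xk\to s(v)$ in probability. Therefore $\eta_k:=\nu_k(\xk)\dto\nu(s(v))\sim\Nor(0,\Sigma(v))$.
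\end{proof}

\begin{Definition}[fields of limit laws]
A probability measure $\mu$ is a \emph{limit law at} $v\in V$ if, for some SAA solutions for the constant tilt $v$, a subsequence of $\sqrt k(\xk-s(v))$ converges in distribution to $\mu$. A \emph{field} is a choice of a limit law $\mu_v$ at every $v$ in a neighborhood of $0$. Continuity of a field refers to weak convergence. A field is \emph{tight at} $0$ if for each $\ve>0$ there is $R$ with $\mu_v\{\|w\|>R\}\le\ve$ for all $v$ in some neighborhood of $0$.
\end{Definition}

A field that is continuous at $0$ is tight at $0$. By Lemma~\ref{repr}, shrinking $U$ does not change the limit laws at small tilts. The next lemma is the link between limit laws and subgradients.

\begin{Lemma}[comparison]\label{compare}
Let $\mu$ be a limit law at $v$, let $e\in\X$, and let $p\in\rsub\la e,s\ra(v)$. Then
\begin{equation}\label{dom}
\Prob\big\{\la\Sigma(v)p,p\ra^{1/2}\zeta>r\big\}\le\mu\{w\mid\la e,w\ra>r\}\quad\mbox{for all }r\in\R.
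\end{equation}
If $s$ is differentiable at $v$, then $\sqrt k(\xk-s(v))\dto\Nor(0,\nabla s(v)\Sigma(v)\nabla s(v)^*)$ for all SAA solutions for the tilt $v$.
\end{Lemma}

\begin{proof}
Put $W_k:=\sqrt k(\xk-s(v))$. Along a further subsequence, $(\eta_k,W_k)\dto(\xi,W)$ with $\xi\sim\Nor(0,\Sigma(v))$ and $W\sim\mu$. By \eqref{rep} and the definition of $p$, the negative part of $\la e,W_k\ra-\la p,\eta_k\ra$ tends to zero in probability. Thus $\la p,\xi\ra\le\la e,W\ra$ almost surely, which gives \eqref{dom}. The last assertion follows from \eqref{rep} by the delta method.
\end{proof}

\begin{Theorem}[strong metric regularity]\label{smr}
The mapping $G$ is strongly metrically regular if and only if there is a field that is tight at $0$.
\end{Theorem}

\begin{proof}
Let $s$ be Lipschitz continuous near $0$ with modulus $\kappa$. For small $v$, \eqref{rep} gives $\sqrt k\|\xk-s(v)\|\le\kappa\|\eta_k\|$ with probability tending to one. So limit laws exist, and all of them satisfy $\mu_v\{\|w\|>R\}\le\kappa^2\tr\Sigma(v)/R^2$.

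Conversely, choose $R>0$ with $\mu_v\{\|w\|>R\}\le\Prob\{\zeta>1\}$ for all $v$ near $0$. If $\|e\|=1$ and $p\in\rsub\la e,s\ra(v)$, then \eqref{dom} with $r=R$ yields $\la\Sigma(v)p,p\ra\le R^2$. By Proposition~\ref{facts}(a), every coordinate of $s$ is Lipschitz continuous near $0$.
\end{proof}

We next estimate functions whose subgradients and supergradients all have nearly the same length. The proof combines the decrease principle \cite{CLSW} with the comparison with cones that is familiar from the regularity theory of eikonal equations \cite{CC,CS}. For $\Sigma\in\Sy_{++}$, write $|h|_\Sigma:=\la\Sigma^{-1}h,h\ra^{1/2}$.

\begin{Lemma}\label{flat}
Let $u$ be Lipschitz continuous on $E:=\{v+h\mid|h|_\Sigma\le\rho\}$, where $\rho>0$, and let $\sigma,\ve\ge0$. Suppose that $|\la\Sigma p,p\ra^{1/2}-\sigma|\le\ve$ for every regular subgradient $p$ of $u$ or of $-u$ at an interior point of $E$. Then
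\begin{gather}
\big|\min_Eu-u(v)+\sigma\rho\big|\le\ve\rho,\label{flat1}\\
|u(v+h)+u(v-h)-2u(v)|\le4\ve\rho+(\sigma+\ve)|h|_\Sigma^2/\rho\quad\mbox{whenever }|h|_\Sigma\le\rho.\label{flat2}
\end{gather}
\end{Lemma}

\begin{proof}
After an affine change of variables, $\Sigma=I$ and $v=0$. By Rademacher's theorem, $u$ has Lipschitz modulus at most $\sigma+\ve$ on $E$. Hence $\min_Eu\ge u(0)-(\sigma+\ve)\rho$.

The bound $\min_Eu\le u(0)-(\sigma-\ve)\rho$ is trivial if $\sigma\le\ve$. Otherwise take $\delta>0$ and minimize $u(z)+(\sigma-\ve)(\|z\|^2+\delta^2)^{1/2}$ over $E$. At an interior minimizer, $u$ would have a regular subgradient of norm less than $\sigma-\ve$. So a minimizer $z$ has $\|z\|=\rho$, and $u(z)+(\sigma-\ve)\rho\le u(0)+(\sigma-\ve)\delta$. Letting $\delta\searrow0$ proves \eqref{flat1}.

Now let $z$ minimize $u$ on $E$. Since $\|z-h\|+\|z+h\|\le2(\rho^2+\|h\|^2)^{1/2}\le2\rho+\|h\|^2/\rho$, we get
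\begin{align*}
u(h)+u(-h)&\le2u(z)+(\sigma+\ve)\big(2\rho+\|h\|^2/\rho\big)\\
&\le2u(0)+4\ve\rho+(\sigma+\ve)\|h\|^2/\rho.
\end{align*}
The same argument for $-u$ completes the proof of \eqref{flat2}.
\end{proof}

When $G$ is strongly metrically regular, we shrink $V$ and extend $s$ to a mapping on $\X$ with a Lipschitz modulus $\kappa$. The quotients
\[
s_{v,t}(w):=\frac{s(v+tw)-s(v)}t
\]
then lie in the space of $\kappa$-Lipschitzian mappings vanishing at $0$. This space is compact and metrizable under locally uniform convergence. Let $\sA(v)$ be the set of cluster points of $s_{v',t}$ as $v'\to v$ and $t\searrow0$, with $v'=v$ allowed. Let $\sB$ be the set of cluster points of $s_{0,t}$ as $t\searrow0$.

Each of these sets is a decreasing intersection of nonempty compact connected sets, and so is nonempty, compact, and connected. The mapping $\sA$ has a closed graph, by a diagonal argument. Moreover, $s$ is semidifferentiable at $0$ exactly when $\sB$ is a singleton. It is strictly differentiable at $v$ exactly when $\sA(v)$ consists of a single linear mapping.

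\begin{Theorem}[rigidity of continuous limit laws]\label{rigid}
The following properties are equivalent.
\begin{enumerate}
\item Some field is continuous at $0$.
\item $G$ is strongly metrically regular, and there is $C\in\Sy$ such that every $A\in\sA(0)$ is linear and satisfies $A\oS A^*=C$.
\item $G$ is strongly metrically regular, and there is $C\in\Sy$ such that $\sqrt k(\xk-s(v_k))\dto\Nor(0,C)$ for all $v_k\to0$ and all SAA solutions for the tilts $v_k$.
\end{enumerate}
In this case every field is continuous at $0$, and $\mu_0=\Nor(0,C)$ with the same $C$ in {\rm(b)} and {\rm(c)}.
\end{Theorem}

\begin{proof}
Assume (a). By Theorem~\ref{smr}, $s$ is Lipschitz continuous near $0$, so its points of differentiability accumulate at $0$. At these points $\mu_v$ is centered normal by Lemma~\ref{compare}. A weak limit of centered normal laws is centered normal, and thus $\mu_0=\Nor(0,C)$ for some $C$.

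Fix $e\in\X$, and put $u:=\la e,s\ra$ and $\sigma:=\la Ce,e\ra^{1/2}$. We claim that
\begin{equation}\label{almost}
\la\oS p_j,p_j\ra^{1/2}\to\sigma\quad\mbox{whenever }v^j\to0\mbox{ and }p_j\in\rsub u(v^j)\cup\rsub(-u)(v^j).
\end{equation}
Since $e$ can be replaced by $-e$, it suffices to treat $p_j\in\rsub u(v^j)$. These vectors are bounded. Let $\tau$ be a cluster point of the left-hand side of \eqref{almost}. Passing to the limit in \eqref{dom} gives $\Prob\{\tau\zeta>r\}\le\Prob\{\sigma\zeta>r\}$ for $r\neq0$. The choice $r=1$ yields $\tau\le\sigma$, and $r=-1$ yields $\tau\ge\sigma$. This proves \eqref{almost}.

Let $A=\lim_js_{v^j,\tau_j}$ with $v^j\to0$ and $\tau_j\searrow0$, and put $a(w):=\la e,A(w)\ra$. The regular subgradients of $\pm\la e,s_{v^j,\tau_j}\ra$ at $w$ are those of $\pm u$ at $v^j+\tau_jw$. By \eqref{almost}, Lemma~\ref{flat} applies to $\la e,s_{v^j,\tau_j}\ra$ with $\Sigma=\oS$, any fixed center and radius, and $\ve=\ve_j\to0$. In the limit, \eqref{flat2} becomes
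\[
|a(w+h)+a(w-h)-2a(w)|\le\sigma|h|_{\oS}^2/\rho\quad\mbox{for all }w,h\mbox{ and all }\rho>|h|_{\oS}.
\]
Let $\rho\to\infty$. The function $a$ is then midpoint affine, continuous, and zero at $0$, so it is linear. From \eqref{flat1} we get $\min\{a(w)\mid|w|_{\oS}\le1\}=-\sigma$. Since $e$ is arbitrary, $A$ is linear and $\la\oS A^*e,A^*e\ra=\la Ce,e\ra$ for all $e$. This is (b).

Assume (b). By \eqref{rep}, $\sqrt k(\xk-s(v_k))=s_{v_k,t_k}(\eta_k)$ with probability tending to one. Every subsequence has a further subsequence along which $s_{v_k,t_k}$ tends to some $A\in\sA(0)$. Along it the limit in distribution is $A\xi_{\oS}\sim\Nor(0,C)$. This proves (c).

Finally, assume (c). Fields exist by Theorem~\ref{smr}. Take any field and any $v^j\to0$. Choose $k_1<k_2<\cdots$ and vectors ${\bf x}^{k_j}$ that solve the SAA equation with tilt $v^j$ with probability at least $1-1/j$, such that the law of $\sqrt{k_j}({\bf x}^{k_j}-s(v^j))$ is within Prokhorov distance $1/j$ of $\mu_{v^j}$. Use the tilt $0$ for all other sample sizes. Then (c) gives $\mu_{v^j}\to\Nor(0,C)$. The choice $v^j=0$ is allowed, so (a) and the last assertion follow.
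\end{proof}

\begin{Corollary}[eikonal equation]\label{eik}
Suppose that a field is continuous near $0$. Then $s$ is Lipschitz continuous near $0$, and $\mu_v=\Nor(0,C(v))$ for small $v$, with $C(\cdot)$ continuous. For such $v$, every $A\in\sA(v)$ is linear with
\begin{equation}\label{cov}
A\Sigma(v)A^*=C(v),
\end{equation}
and for all $e\in\X$ one has
\begin{equation}\label{eikonal}
\la\Sigma(v)p,p\ra=\la C(v)e,e\ra\quad\mbox{whenever }p\in\rsub\la e,s\ra(v)\cup\rsub\la-e,s\ra(v).
\end{equation}
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{rigid} to $G-v$ at $s(v)$. Equation \eqref{eikonal} is \eqref{almost} for a constant sequence. Covariances of weakly convergent normal laws converge, so $C(\cdot)$ is continuous.
\end{proof}

\section{Necessity of Proto-Differentiability and Its Strict Version}\label{nec}

Equation \eqref{cov} determines $A$ only up to an orthogonal factor, and Example~\ref{spiral} will show that this factor may keep turning as the scale shrinks. In this section we show that this can happen only for exceptional noise covariances.

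Call a subset of $\Sy_{++}$ \emph{negligible} if it lies in the zero set of a real analytic function on $\Sy_{++}$ that is not identically zero. Negligible sets are Lebesgue null and nowhere dense, and finite unions of them are negligible. If $g$ is continuous and of polynomial growth, then $\Sigma\mapsto\E g(\xi_\Sigma)$ is real analytic. Indeed, up to the normalizing factor it is a Laplace transform evaluated at $\Sigma^{-1}$.

\begin{Lemma}\label{complete}
Let $g:\X\to\R$ be bounded, continuous, and even. If $\E g(\xi_\Sigma)=0$ for all $\Sigma\in\Sy_{++}$, then $g=0$.
\end{Lemma}

\begin{proof}
This is the usual completeness argument for an exponential family. Differentiate the identity $\int g(z)\exp(-\frac12\la Pz,z\ra)\,dz=0$ repeatedly at $P=I$. It follows that $g$ is orthogonal in $L^2(\Nor(0,I))$ to all monomials of even degree. By parity it is orthogonal to the other monomials too, and polynomials are dense in this space.
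\end{proof}

A nonlinear homogeneous function may preserve normality for many covariances. For instance, $w_1w_2/\|w\|$ does so for all diagonal ones \cite{She}. It cannot do so for all covariances.

\begin{Lemma}\label{normal}
Let $u:\X\to\R$ be continuous and positively homogeneous. If $u$ is not linear, then the set of $\Sigma\in\Sy_{++}$ for which $u(\xi_\Sigma)$ is normal is negligible.
\end{Lemma}

\begin{proof}
Suppose that this set is not negligible. The cumulants of $u(\xi_\Sigma)$ of order at least three are analytic in $\Sigma$ and vanish on it, so they vanish identically. Hence $u(\xi_\Sigma)$ is normal for every $\Sigma\in\Sy_{++}$.

Put $m(\Sigma):=\max\{|u(w)|\mid|w|_\Sigma\le1\}$. The expectation $\E\exp(u(\xi_\Sigma)^2/(2c^2))$ is finite if $c>m(\Sigma)$. It is infinite if $0<c<m(\Sigma)$, because then $|u|\ge c|\cdot|_\Sigma$ on a nonempty open cone. For a normal variable the corresponding threshold is its standard deviation. Thus $m(\Sigma)^2=\Var u(\xi_\Sigma)$, which is analytic in $\Sigma$.

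Let $m:=m(I)$. Choose orthonormal coordinates $w=(w_1,w')$ such that $|u(1,0)|=m$, and put $\Sigma_r:={\rm diag}(1,r,\ldots,r)$. For $0<r\le1$, the ellipsoid $\{|w|_{\Sigma_r}\le1\}$ lies in the unit ball and contains $(1,0)$. So $m(\Sigma_r)=m$ for these $r$, and by analyticity for all $r>0$. Consequently $u(w)^2\le m^2(w_1^2+\|w'\|^2/r)$, and $r\to\infty$ gives $|u(w)|\le m|w_1|$. Now
\[
m^2=\Var u(\xi_I)\le\E[u(\xi_I)^2]\le m^2 .
\]
Hence $\E u(\xi_I)=0$ and $|u(w)|=m|w_1|$ for all $w$. By continuity, $u$ is one of the functions $\pm mw_1$ and $\pm m|w_1|$. Since its mean is zero, $u$ is linear.
\end{proof}

\begin{Theorem}[converse central limit theorems]\label{generic}
Let Assumption~{\rm\ref{well}} hold. There is a negligible set $\sN\subset\Sy_{++}$, depending only on $G$ and $\ox$, such that the following hold for every sampling model with $\oS\notin\sN$.
\begin{enumerate}
\item Let $G$ be strongly metrically regular, and let $\xk$ be SAA solutions for the tilt $0$. Then $\sqrt k(\xk-\ox)$ converges in distribution if and only if $F$ is proto-differentiable at $\ox$ for $\oy$. The limit is normal if and only if, in addition, $\gph DF(\ox,\oy)$ is a linear subspace.
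\item Some field is continuous at $0$ if and only if $G$ is strongly metrically regular and $F$ is strictly proto-differentiable at $\ox$ for $\oy$.
\item Some field is continuous near $0$ if and only if $G$ is strongly metrically regular and $F$ is strictly proto-differentiable at all points of $\gph F$ near $(\ox,\oy)$. Equivalently, $s$ is $\C^1$-smooth near $0$.
\end{enumerate}
The ``if'' parts hold for every sampling model.
\end{Theorem}

\begin{proof}
If $G$ is not strongly metrically regular, Theorem~\ref{smr} allows us to take $\sN=\emptyset$. So assume that it is. The diffeomorphism $(v,x)\mapsto(x,v-\psi(x))$ maps $\gph s$ locally onto $\gph F$. By Proposition~\ref{facts}(b), the two conditions on $F$ in (a) mean that $s$ is semidifferentiable, respectively differentiable, at $0$. Those in (b) and (c) mean that $s$ is strictly differentiable at $0$, respectively at every point near $0$. The last property is $\C^1$-smoothness. We find a negligible set for each assertion and take $\sN$ to be their union.

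We begin with (a). Since $t_{k+1}/t_k\to1$, the cluster points of the sequence $s_{0,t_k}$ fill all of $\sB$. By \eqref{rep}, the sequence $\sqrt k(\xk-\ox)$ is tight, and its subsequential limits are exactly the laws of $B(\xi_{\oS})$ with $B\in\sB$. This gives the ``if'' parts.

Suppose that $\sB$ is not a singleton. For some $w$, the connected set $\{B(w)\mid B\in\sB\}$ is then infinite. Choose $B_1,B_2\in\sB$ with $B_2(w)\notin\{B_1(w),B_1(-w)\}$. Take a continuous $\phi:\X\to[0,1]$ that equals $1$ at $B_2(w)$ and $0$ at $B_1(\pm w)$. The even function
\[
g(z):=\phi(B_2(z))+\phi(B_2(-z))-\phi(B_1(z))-\phi(B_1(-z))
\]
is positive at $w$. By Lemma~\ref{complete}, the set $\{\Sigma\mid\E g(\xi_\Sigma)=0\}$ is negligible. For $\oS$ outside it, $B_1(\xi_{\oS})$ and $B_2(\xi_{\oS})$ have different laws, so $\sqrt k(\xk-\ox)$ does not converge.

Suppose instead that $\sB=\{B\}$. Then $B$ is positively homogeneous. If it is not linear, Lemma~\ref{normal} applied to a nonlinear coordinate of $B$ shows that the limit is normal only for a negligible set of $\oS$. This proves (a).

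The ``if'' parts of (b) and (c) follow from Theorem~\ref{rigid} and Lemma~\ref{compare}. For the converse in (b), consider the covariances $\oS$ of all sampling models that have a field continuous at $0$. If they do not span $\Sy$, they lie in a hyperplane and form a negligible set, which we exclude. Suppose that they span $\Sy$. By Theorem~\ref{rigid}, any $A_1,A_2\in\sA(0)$ are linear and satisfy
\[
\la\Sigma A_1^*e,A_1^*e\ra=\la\Sigma A_2^*e,A_2^*e\ra\quad\mbox{for all }\Sigma\in\Sy\mbox{ and }e\in\X.
\]
Hence $A_1^*e=\pm A_2^*e$. The connected set $\{A^*e\mid A\in\sA(0)\}$ has at most two points, so it has one. Thus $\sA(0)$ is a singleton and $s$ is strictly differentiable at $0$.

For (c), consider in the same way the sampling models that have a field continuous near $0$. If their covariances do not span $\Sy$, we exclude them. Otherwise choose finitely many such models whose covariances $\Sigma_i(0)$ form a basis of $\Sy$. The operators $\Sigma_i(v)$ still form a basis for small $v$. By \eqref{cov} and the preceding argument, $s$ is strictly differentiable at every such $v$.
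\end{proof}

\begin{Remark}
For strongly regular equations and $\oS\notin\sN$, part (a) is a converse of \cite[Theorem~2.7]{KR}. For the same covariances, part (c) shows that the smooth invertibility assumed in \cite[Theorem~3.1]{DDJ} is necessary for continuous limit laws. Hang and Sarabi end \cite{HS} by proposing to study SAA under strict proto-differentiability alone. Part (b) and Theorem~\ref{rigid} identify what this assumption adds to strong metric regularity when $\oS\notin\sN$: it is exactly convergence to one normal law along all tilts $v_k\to0$.
\end{Remark}

A modulus of continuity for $C(\cdot)$ removes the exceptional set altogether.

\begin{Theorem}[H\"older continuous covariances]\label{holder}
Let Assumptions~{\rm\ref{well}} and {\rm\ref{model}} hold. If a field is continuous near $0$ and its covariance $C(\cdot)$ is H\"older continuous near $0$, then $s$ is $\C^1$-smooth near $0$.
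\end{Theorem}

\begin{proof}
Let $2\beta\in(0,1]$ be a H\"older exponent of $C(\cdot)$, and fix $u=\la e,s\ra$. Below, $c$ denotes constants independent of $v$, $h$, and $\rho$, all of which are small. Recall that $\Sigma(\cdot)$ is Lipschitz continuous and that the regular subgradients of $\pm u$ are bounded. By \eqref{eikonal} and the inequality $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, Lemma~\ref{flat} applies at $v$ with $\Sigma=\Sigma(v)$, $\sigma=\la C(v)e,e\ra^{1/2}$, and $\ve=c\rho^\beta$. The choice $\rho=|h|_{\Sigma(v)}^{2/(2+\beta)}$ gives
\[
|u(v+h)+u(v-h)-2u(v)|\le c\|h\|^{1+\gamma},\qquad\gamma:=\beta/(2+\beta).
\]
We finish with the dyadic argument of Zygmund \cite{Zyg}. For a unit vector $w$, put $D_t(v):=(u(v+tw)-u(v))/t$. The last estimate, used at $v+tw$ with $h=tw$, yields $|D_{2t}(v)-D_t(v)|\le ct^\gamma$. So the continuous functions $D_{2^{-j}}$ converge uniformly near $0$. Their limit is the distributional derivative of $u$ in the direction $w$, which is therefore continuous. Thus $u$ is $\C^1$-smooth.
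\end{proof}

\section{Characterization of $\C^2$-Partly Smooth Regularizers}\label{ps}

We now specialize to subgradient mappings.

\begin{Assumption}\label{prox}
One has $F=\sub\theta$, where $\theta$ is lsc and is prox-regular and subdifferentially continuous at $\ox$ for $\oy$.
\end{Assumption}

By Proposition~\ref{facts}(c), Theorem~\ref{generic} then holds with (strict) twice epi-differentiability of $\theta$ in place of (strict) proto-differentiability of $F$. It remains to pass from there to partial smoothness. The property that we characterize is the following.

\begin{enumerate}
\item[(PS)] The function $\theta$ is $\C^2$-partly smooth at $\ox$ for $\oy$ relative to some $\C^2$-smooth manifold $\M$, one has $\oy\in\ri\rsub\theta(\ox)$, and the operator
\[
H:=P_T\circ\big(\nabla\psi(\ox)+\nabla^2_{xx}L(\ox,\bar\lambda)\big)\big|_T
\]
is invertible on the tangent space $T:=T_\M(\ox)$.
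\end{enumerate}

Here $P_T$ is the orthogonal projection onto $T$, and $\M=\{\Phi=0\}$ near $\ox$ for a $\C^2$-smooth $\Phi$ with surjective derivative. Further, $L(x,\lambda):=\widehat\theta(x)+\la\lambda,\Phi(x)\ra$, and $\bar\lambda$ is the unique solution of $\nabla_xL(\ox,\lambda)=\oy$. When $\psi$ is a gradient, (PS) is \cite[Assumption~4.2]{HS} with partial smoothness localized at $\oy$.

\begin{Proposition}\label{rank}
Under Assumption~{\rm\ref{prox}}, property {\rm(PS)} holds if and only if Assumption~{\rm\ref{well}} holds with a mapping $s$ that is $\C^1$-smooth and of constant rank near $0$. In this case the rank equals $\dim\M$, one has $s(v)\in\M$ for small $v$, and $\nabla s(0)=H^{-1}P_T$.
\end{Proposition}

\begin{proof}
Whenever \eqref{conormal} holds, the inclusion $v\in G(x)$ for $(x,v)$ near $(\ox,0)$ is equivalent to
\begin{equation}\label{kkt}
\psi(x)+\nabla_xL(x,\lambda)=v,\qquad\Phi(x)=0,
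\end{equation}
with a unique multiplier $\lambda$, which is close to $\bar\lambda$. Under (PS), Proposition~\ref{graph} gives \eqref{conormal}, and invertibility of $H$ makes the Jacobian of \eqref{kkt} in $(x,\lambda)$ invertible. The inverse function theorem provides a $\C^1$-smooth $\M$-valued mapping $s$. Differentiating \eqref{kkt} gives $\nabla s(0)=H^{-1}P_T$ and the analogous formula at nearby tilts. So the rank is $\dim\M$; compare \cite[Proposition~3.18]{HS}.

Conversely, let $s$ be $\C^1$-smooth and of constant rank. Put $T:=\rge\nabla s(0)$ and $K:=\ker\nabla s(0)$. The mapping $v\mapsto(P_T(s(v)-\ox),P_Kv)$ is a local $\C^1$-diffeomorphism at $0$. Denote its inverse, defined on a product of small balls in $T\times K$, by $v(a,b)$. By the constant rank condition, the $T^\perp$-component of $s(v(a,b))$ does not depend on $b$. Thus
\[
s(v(a,b))=\chi(a):=\ox+a+\phi(a)
\]
with a $\C^1$-smooth $T^\perp$-valued mapping $\phi$, and $\nabla\phi(0)=0$. Let $\M$ be the image of $\chi$. Near $(\ox,\oy)$, the graph of $\sub\theta$ consists of the points $(\chi(a),y(a,b))$, where $y(a,b):=v(a,b)-\psi(\chi(a))$. Write $y=y_1+y_2$ with $y_1\in T$ and $y_2\in T^\perp$. Using \eqref{taylor} with $b$ fixed, we see that $\Theta:=\theta\circ\chi$ is differentiable and that
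\begin{equation}\label{tangent}
\nabla\Theta(a)=y_1(a,b)+\nabla\phi(a)^*y_2(a,b)\quad\mbox{for all small }a,b.
\end{equation}
Differentiation in $b$ gives $\nabla_by_1(0,0)=0$. Since $\nabla_by=\nabla_bv$ is injective and $\dim K=\dim T^\perp$, the operator $\nabla_by_2(0,0)$ is invertible. We may therefore use $(a,y_2)$ as $\C^1$-coordinates. By \eqref{tangent}, the mapping
\[
(a,y_2)\mapsto y_1=\nabla\Theta(a)-\nabla\phi(a)^*y_2
\]
is $\C^1$-smooth on a neighborhood of $(0,P_{T^\perp}\oy)$. Taking differences in $y_2$ shows that $\nabla\phi$ is $\C^1$-smooth, and then so is $\nabla\Theta$. Hence $\M$ is a $\C^2$-smooth manifold with tangent space $T$ at $\ox$, and $\widehat\theta(x):=\Theta(P_T(x-\ox))$ is $\C^2$-smooth near $\ox$ and agrees with $\theta$ on $\M$.

Since $N_\M(\chi(a))=\{y_2-\nabla\phi(a)^*y_2\mid y_2\in T^\perp\}$, the last display is \eqref{conormal}. Proposition~\ref{graph} now gives partial smoothness and the relative interior condition. Finally, the multiplier in \eqref{kkt} with $x=s(v)$ is $\C^1$-smooth in $v$ because $\nabla\Phi$ is surjective. Differentiating \eqref{kkt} at $v=0$ yields $H\nabla s(0)=P_T$, so $H$ is invertible.
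\end{proof}

The use of constant rank is due to Lewis and Liang. In \cite[Theorem~5.5]{LL}, the $\C^2$-smoothness of $\M$ and of $\theta|_\M$ is a hypothesis. Here it had to be derived, since no manifold is given in advance.

\begin{Theorem}[characterization of partial smoothness]\label{main}
Let Assumption~{\rm\ref{prox}} hold, and fix a sampling model on a neighborhood of $\ox$. Consider the following properties.
\begin{enumerate}
\item Assumption~{\rm\ref{well}} holds, some field is continuous near $0$, and its covariances $C(v)$ have constant rank near $0$.
\item Assumption~{\rm\ref{well}} holds, and some field is continuous near $0$. Moreover, there is a $\C^1$-smooth manifold around $\ox$ of dimension $\rank C(0)$ that, for each small tilt, contains the SAA solutions with probability tending to one.
\item Property {\rm(PS)} holds.
\end{enumerate}
Then {\rm(c)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(a)}. All three are equivalent if $\oS$ lies outside a negligible set that depends only on $G$ and $\ox$. For any $\oS\in\Sy_{++}$, {\rm(a)} implies {\rm(c)} if $C(\cdot)$ is H\"older continuous near $0$. Under {\rm(c)}, the manifold in {\rm(b)} can be taken to be $\M$, and $\mu_0$ is the law of $H^{-1}P_T\xi_{\oS}$.
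\end{Theorem}

\begin{proof}
Assume (c). By Proposition~\ref{rank} and Lemma~\ref{compare}, the field is continuous and $C(v)=\nabla s(v)\Sigma(v)\nabla s(v)^*$ has rank $\dim\M$. By \eqref{rep}, the SAA solutions lie in $\M$ with probability tending to one. This proves (b) and the last assertion.

Assume (b), and write the manifold near $\ox$ as $\{\Psi=0\}$ with $\nabla\Psi$ surjective. For small $v$, we have $\xk\to s(v)$ in probability, so $\Psi(s(v))=0$. Linearizing $\Psi(\xk)=0$ shows that $\mu_v$ is concentrated on $\ker\nabla\Psi(s(v))$. Hence $\rank C(v)\le\rank C(0)$. Lower semicontinuity of the rank gives (a).

Assume (a). If $\oS\notin\sN$, or if $C(\cdot)$ is H\"older continuous, then $s$ is $\C^1$-smooth near $0$ by Theorem~\ref{generic}(c) or Theorem~\ref{holder}. By \eqref{cov}, $\rank\nabla s(v)=\rank C(v)$ is constant. Proposition~\ref{rank} gives (c).
\end{proof}

The implication (c)$\Rightarrow$(b) is essentially contained in \cite[Theorems~3.20 and~4.4]{HS}; the new part is its converse. We turn next to the setting of \cite[Section~4]{HS}, the stationary points of a regularized stochastic program. There the symmetry of second derivatives gives more.

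A \emph{modulus} is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A mapping is \emph{Dini continuous} if it admits a modulus of continuity with $\int_0^1\omega(t)t^{-1}dt<\infty$. We use the following fact \cite{DK}. If $g\in W^{2,2}$ satisfies $\tr(\Sigma(v)\nabla^2g(v))=\tau(v)$ almost everywhere in an open ball, where $\Sigma(\cdot)$ is uniformly positive definite and both $\Sigma(\cdot)$ and $\tau$ are Dini continuous, then $g$ is $\C^2$-smooth in that ball.

\begin{Theorem}[stochastic programs]\label{programs}
In Theorem~{\rm\ref{main}}, let $\psi=\nabla\varphi$ for a $\C^2$-smooth function $\varphi$. Then, for any $\oS\in\Sy_{++}$, property {\rm(a)} there implies {\rm(PS)} under each of the following conditions:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\ox$ is a local minimizer of $f:=\varphi+\theta$;
\item the nonzero eigenvalues of $C(0)\oS$ are simple;
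\item $C(\cdot)$ is Dini continuous near $0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
As in the preceding proof, it suffices to show that $s$ is $\C^1$-smooth near $0$. Put $g(v):=\la v,s(v)\ra-f(s(v))$. Since $s$ is Lipschitz continuous, \eqref{taylor} and the smoothness of $\varphi$ give
\[
g(v')-g(v)-\la s(v),v'-v\ra=O(\|v'-v\|^2)
\]
near $0$. So $s=\nabla g$. Locally uniform limits of gradients are gradients, and thus the linear mappings in $\sA(v)$ are self-adjoint. By \eqref{cov}, for every $A\in\sA(v)$ the operator $\Sigma(v)^{1/2}A\Sigma(v)^{1/2}$ is a self-adjoint square root of
\[
Q(v):=\Sigma(v)^{1/2}C(v)\Sigma(v)^{1/2}.
\]

Assume (i). Choose a closed ball $U'\subset U$ centered at $\ox$ such that $\ox$ minimizes $f$ on a neighborhood of $U'$. Every minimizer of $f$ on $U'$ is stationary, and hence equals $\ox$. By lower semicontinuity and compactness, the minimizers of $f-\la v,\cdot\ra$ on $U'$ are interior points for small $v$, so they equal $s(v)$. It follows that $s$ is monotone near $0$ and that every $A\in\sA(v)$ is positive semidefinite. The positive semidefinite square root is unique. Thus $\sA(v)$ is a singleton for all small $v$, and $s$ is $\C^1$-smooth.

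Assume (ii). The operator $Q(0)$ has the same eigenvalues as $C(0)\oS$. By continuity and constant rank, the nonzero eigenvalues of $Q(v)$ are simple for small $v$. A self-adjoint square root of $Q(v)$ preserves its eigenspaces and vanishes on its kernel, so there are finitely many such roots. The connected set $\sA(v)$ is again a singleton.

Assume (iii). Let $q_1(v)\ge\cdots\ge q_d(v)$ be the nonzero eigenvalues of $Q(v)$. They stay away from zero near $v=0$. Since $\Sigma(\cdot)$ is Lipschitz continuous, the $2^d$ functions $\sum_i\pm\sqrt{q_i(v)}$ have a common Dini modulus $\omega$ on a ball around $0$. For $A\in\sA(v)$, the number $\tr(\Sigma(v)A)$ is the value at $v$ of one of these functions. By connectedness it is the same for all $A\in\sA(v)$; call it $\tau(v)$.

The function $\tau$ is continuous, because $\sA$ has a closed graph and takes values in a compact space. The interval $\tau([v,v'])$ is therefore covered by $2^d$ intervals of length at most $\omega(\|v-v'\|)$. Hence $\tau$ has the Dini modulus $2^d\omega$. Wherever $s$ is differentiable, we have $\nabla s(v)\in\sA(v)$. So the function $g\in W^{2,\infty}$ satisfies
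\[
\tr\big(\Sigma(v)\nabla^2g(v)\big)=\tau(v)\quad\mbox{almost everywhere near }0.
\]
By the quoted fact, $g$ is $\C^2$-smooth, which completes the proof.
\end{proof}

The next example shows that the Dini condition cannot be weakened and that the negligible sets above cannot be omitted. It uses a slow rotation, the device behind the classical examples of nonsmooth isometries between continuous metrics \cite{CH}.

\begin{Example}[sharpness of the Dini condition]\label{spiral}
Let $\omega$ be any modulus with $\int_0^1\omega(t)t^{-1}dt=\infty$. We construct a stochastic program on $\R^2$ that satisfies Assumption~\ref{prox} and Theorem~\ref{main}(a), for which $C(\cdot)$ has modulus $c\,\omega$, but whose regularizer is not even twice epi-differentiable at $\ox$.

Take a smooth probability density $\varrho$ with compact support in $(1,2)$, and put
\[
\widetilde\omega(r):=\int\omega(r\tau)\varrho(\tau)\,d\tau,\qquad\alpha(r):=\int_r^1\frac{\widetilde\omega(t)}t\,dt.
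\]
Then $\omega\le\widetilde\omega\le2\omega$, one has $\alpha(r)\to\infty$ as $r\searrow0$, and $|r^j\alpha^{(j)}(r)|\le c\,\omega(r)$ for $j=1,2,3$. Define $\theta(0):=0$ and
\[
\theta(x):=\tfrac12\big\la R(\alpha(\|x\|))x,x\big\ra,\qquad R(\alpha):=\begin{pmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{pmatrix}.
\]
Use the loss $-\la\Z,x\ra$ with $\Z\sim\Nor(0,I)$, so that $\psi=0$, $\Sigma(\cdot)=I$, and $\ox=0$. The product rule gives, for small $r=\|x\|>0$,
\begin{equation}\label{est}
\|\nabla^2\theta(x)-R(\alpha(r))\|\le c\,\omega(r),\qquad\|\nabla^3\theta(x)\|\le c\,\omega(r)/r.
\end{equation}
Thus $\theta$ has a Lipschitz continuous gradient near $0$ with $\nabla\theta(0)=0$, and Assumption~\ref{prox} holds.

Let $r=\max\{\|x\|,\|x'\|\}$ and $0<\ve<\frac12$. The segment $[x,x']$ has at most the fraction $4\ve$ of its length in the ball of radius $\ve r$ around $0$. At its other points $z$, one has $|\alpha(\|z\|)-\alpha(r)|\le2\omega(r)\log(1/\ve)$. Integrating the first estimate in \eqref{est} along the segment gives
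\[
\nabla\theta(x)-\nabla\theta(x')=R(\alpha(r))(x-x')+o(\|x-x'\|)\quad\mbox{as }r\to0.
\]
Since $R(\alpha)$ is a reflection, $\nabla\theta$ is bi-Lipschitzian near $0$. By invariance of domain, Assumption~\ref{well} holds with a Lipschitz continuous $s$. Taking $x'=0$, we get $s_{0,t}(w)-R(\alpha(t))w\to0$ for each $w$. Hence $\sB=\{R(\alpha)\mid\alpha\in\R\}$. All these reflections preserve $\Nor(0,I)$, so $\sqrt k\,\xk\dto\Nor(0,I)$ at the tilt $0$.

Put $\Gamma(x):=\nabla^2\theta(x)^{-2}$ for small $x\ne0$, and $\Gamma(0):=I$. By Lemma~\ref{compare} and the above, $\mu_v=\Nor(0,\Gamma(s(v)))$ for all small $v$. From \eqref{est} we have $\|\Gamma(x)-I\|\le c\,\omega(\|x\|)$ and $\|\nabla\Gamma(x)\|\le c\,\omega(\|x\|)/\|x\|$. Use the first bound if $\|x-x'\|\ge r/2$ and the second otherwise. Since $\omega(t)/t$ is nonincreasing, both give $\|\Gamma(x)-\Gamma(x')\|\le c\,\omega(\|x-x'\|)$.

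So $C(\cdot)$ has rank two and modulus $c\,\omega$. However, $\sB$ is not a singleton. By Proposition~\ref{facts}, $\theta$ is not twice epi-differentiable at $0$ for $0$, and by Proposition~\ref{rank}, (PS) fails.
\end{Example}

\begin{Example}[failure of constant rank]
With the same loss, let $\theta(x)=\frac12x_1^2+\frac34|x_2|^{4/3}$. Then $s(v)=(v_1,v_2^3)$, so the convex function $\theta$ is strictly twice epi-differentiable at every point of $\gph\sub\theta$. The field is continuous, with $C(v)={\rm diag}(1,9v_2^4)$. Since $\theta$ is $\C^1$-smooth, an active manifold at $0$ would have to be a neighborhood of $0$. But $\theta$ is not $\C^2$-smooth there, so it is not $\C^2$-partly smooth at $0$. Thus the rank condition in Theorem~\ref{main} cannot be dropped.

The example also confirms the assertion of \cite{HS} that strict twice epi-differentiability in a neighborhood is weaker than $\C^2$-partial smoothness. The function $|x_1|^3x_2^2$ proposed for that purpose in \cite[Example~3.14]{HS} is in fact $\C^2$-smooth.
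\end{Example}

\end{document}
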